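\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title[The exact rate of Markov chain gradient descent]{The Exact Rate of Gradient Descent in Hilbert Spaces along a Stationary Markov Chain:\\ Direct and Inverse Theorems for $\beta$-Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the rate of convergence of gradient descent in Hilbert spaces along an arbitrary strictly stationary, ergodic and aperiodic Markov chain. For each individual chain, the best rate that holds for all smooth problems with a strongly convex mean is an explicit function of the $\beta$-mixing coefficients. In particular, the algorithm is consistent on all such problems if and only if the chain is $\beta$-mixing, and it has the i.i.d.\ rate if and only if the coefficients are summable. Summability is also necessary and sufficient for the Polyak--Ruppert central limit theorem.
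\end{abstract}
\maketitle

\section{Introduction}
Let $(z_t)$ be a strictly stationary Markov chain with state space $Z$, kernel $P$ and marginal law $\rho$. Each state $z$ carries a smooth loss $V_z$ on a separable Hilbert space $W$. The minimizer $w^\star$ of the mean loss $V$ is approximated by
\begin{equation}\label{sgd}
w_{t+1}=w_t-\gamma_t\nabla V_{z_t}(w_t),\qquad \gamma_t=\gamma t^{-\theta},\quad \gamma>0,\quad \theta\in(0,1].
\end{equation}
For strongly convex quadratic losses and $\theta\in(\frac12,1)$, Smale and Yao \cite{SY} proved the rate $t^{-\theta/2}$ in probability for independent samples. Roy and Saminger-Platz \cite{RS} asked how this rate depends on the $\phi$- and $\beta$-mixing coefficients of the chain. For coefficients of order $t^{-k}$ they give the i.i.d.\ rate if $k>1$, an extra factor $(\log t)^{1/2}$ if $k=1$, and the rate $t^{(1-k-\theta)/2}$ if $k<1$. Such upper bounds leave open whether mixing coefficients govern the algorithm or are only a tool of the proof.

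We show that the $\beta$-mixing coefficients govern it exactly, for every ergodic aperiodic chain. Put $\beta_0=1$ and let $R=R(n)$ be the positive solution of
\begin{equation}\label{R}
R=\frac1{nR}\int_0^{nR}\beta_{\lfloor u\rfloor}\,du .
\end{equation}
Thus $R$ equals the average of the first $nR$ coefficients. Our main result, Theorem~\ref{main}, states that for every positive sequence $r_t\to0$,
\[
\|w_t-w^\star\|=O_{\Prob}(r_t)\ \text{ for all problems}\quad\Longleftrightarrow\quad R(t^\theta)=O(r_t).
\]
The problems, defined in Section~\ref{upper}, need not be quadratic, and only their mean must be strongly convex. The equivalence is unchanged if we keep only those with convex quadratic sample losses.

It follows that the i.i.d.\ rate holds if and only if $\sum_t\beta_t<\infty$. For $0<k<1$, the rate $t^{-\theta k/(1+k)}$ holds if and only if $\beta_t=O(t^{-k})$, and this rate is polynomially faster than the one in \cite{RS}. If the chain is not $\beta$-mixing, no rate holds at all, even when the chain has a spectral gap and every finite-dimensional quadratic problem has the i.i.d.\ rate. For $\theta\in(\frac12,1)$ we also prove that the averaged iterates obey the Polyak--Ruppert central limit theorem if and only if $\sum_t\beta_t<\infty$.

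Most earlier finite-time bounds are stated in terms of a mixing time; see Duchi \emph{et al.}~\cite{DAJJ}, Nagaraj \emph{et al.}~\cite{Nag}, Even~\cite{Even} and Sarkar \emph{et al.}~\cite{SCA}. Optimality in the mixing time is shown there with a specially chosen chain, such as a persistent two-state chain. This does not identify the rate for a given chain. Fort, Juditsky and Liang \cite{FJL} recently obtained upper bounds under a forgetting condition that allows polynomial decay. The central limit theorem of \cite{PJ} was extended to Markovian noise in finite dimension by Borkar \emph{et al.}~\cite{BCDKM}. They allow unbounded coefficients but assume a drift condition stronger than geometric ergodicity. In infinite dimension, Gy\"orfi \cite{Gy} and Walk and Zsid\'o \cite{WZ} proved convergence of linear recursions when the averaged sample operators converge in norm. In our setting that hypothesis can fail even for independent samples.

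The closest precedent for our converse concerns ordinary sums along a chain that is already assumed to be Harris ergodic. There, the central limit theorem for all bounded functions is equivalent to a finite second moment of the regeneration time, and hence to $\sum_t\beta_t<\infty$; see Cogburn \cite{Cog} and Chen \cite{Chen}. We know of no earlier theorem that identifies the rate of \eqref{sgd} for every chain. We borrow several ideas. Equation \eqref{R} is modelled on Klass's $K$-function for independent sums \cite{Klass}. Conditioning on a delayed iterate is standard \cite{DAJJ}. The lower bound uses Nummelin splitting \cite{Num}. The diagonal losses of Section~\ref{nonmix} adapt the example of Shalev-Shwartz \emph{et al.}~\cite{SSSS} on the failure of uniform convergence.

Section~\ref{prelim} introduces the coefficients and the rate function. Sections~\ref{upper} and~\ref{lower} prove matching upper and lower bounds for $\beta$-mixing chains, and Section~\ref{nonmix} treats the remaining chains. Section~\ref{rates} combines these results and Section~\ref{avg} deals with averaging. Appendix~\ref{app} contains elementary estimates and quoted results.

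\section{Mixing coefficients and the rate function}\label{prelim}
Throughout, $Z$ is a standard Borel space and $\rho$ is not a point mass. The chain is ergodic and aperiodic, meaning that $(z_{kt})_t$ is ergodic for each $k\ge1$. We extend it to $t\in\mathbb Z$ and write $\F_t=\sigma(z_s:s\le t)$. For probability measures, $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$.

\begin{definition}
For $k\ge1$ let $d_k(z)=\|P^k(z,\cdot)-\rho\|$, and let $d_0=1$. Then
\[
\beta_k=\int d_k\,d\rho,\qquad \phi_k=\operatorname{ess\,sup}d_k .
\]
The chain is \textbf{$\beta$-mixing} if $\beta_k\to0$, and \textbf{$\phi$-mixing} if $\phi_k\to0$.
\end{definition}

Both $d_k(z)$ and $\beta_k$ are nonincreasing in $k$. For $k\ge1$, $\beta_k$ is the distance between the law of $(z_0,z_k)$ and $\rho\otimes\rho$ \cite{Bra}. If $F:Z\to W$ has $\rho$-mean zero and $\|F\|\le B$, then
\begin{equation}\label{tv}
\big\|\E[F(z_t)\mid\F_{t-k}]\big\|\le 2B\,d_k(z_{t-k}).
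\end{equation}
By the Markov property, this also holds for an $\F_{t-k}$-measurable random function $F$.

\begin{definition}
Let $S(x)=\int_0^x\beta_{\lfloor u\rfloor}du$. For real $n>0$, let $K(n)$ be the positive solution of $K^2=nS(K)$, and put $R(n)=K(n)/n$.
\end{definition}

The function $S$ is continuous and nondecreasing, and $S(x)/x$ is nonincreasing. Hence $x^2/S(x)$ increases strictly from $0$ to $\infty$, and $K$ is its inverse. Since $K(n)/n=S(K)/K$ and $K(n)^2/n=S(K)$, we have
\begin{equation}\label{scale}
\sqrt\lambda\,K(n)\le K(\lambda n)\le\lambda K(n)\qquad(\lambda\ge1).
\end{equation}
Moreover $K(1)=1$, so $n^{-1/2}\le R(n)\le1$ for $n\ge1$. As $n\to\infty$, $R(n)$ decreases to $\lim_k\beta_k$.

\subsection{Examples}\label{examples}
If $\sum_t\beta_t<\infty$, then $R(n)\asymp n^{-1/2}$. This includes every $\phi$-mixing chain, since for Markov chains $\phi_t\to0$ forces exponential decay \cite{Bra}. The profiles $\beta_t\asymp1/t$, $\beta_t\asymp t^{-k}$ with $0<k<1$, and $\beta_t\asymp1/\log t$ give respectively
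\[
R(n)\asymp\sqrt{\frac{\log n}{n}},\qquad R(n)\asymp n^{-k/(1+k)},\qquad R(n)\asymp\frac1{\log n}.
\]

For a chain that is not $\beta$-mixing, take $Z=\{-1,1\}^{\mathbb N}$ with the uniform measure, and at each step flip the coordinates independently with probability $\frac14$. On mean-zero functions in $L^2(\rho)$, the operator $P^k$ has norm $2^{-k}$. However, $z_0$ and $z_k$ agree in a proportion $(1+2^{-k})/2$ of their coordinates, while independent states agree in a proportion $1/2$. So $\beta_k=1$ for all $k$.

\section{Gradient descent along a $\beta$-mixing chain: the upper bound}\label{upper}
We take $(w,z)\mapsto\nabla V_z(w)$ measurable and write $\nabla V(w)=\int\nabla V_z(w)\,d\rho(z)$.

\begin{assumption}\label{A1}
There are $w^\star\in W$ and $\sigma>0$ with $\nabla V(w^\star)=0$ and $\|\nabla V_z(w^\star)\|\le\sigma$ for all $z$.
\end{assumption}

\begin{assumption}\label{A2}
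Each $\nabla V_z$ is $\eta$-Lipschitz, and for some $\kappa>0$ and all $w\in W$,
\[
\langle\nabla V(w),w-w^\star\rangle\ge\kappa\|w-w^\star\|^2 .
\]
We put $\alpha=\gamma\kappa$. If $\theta=1$, we require $\alpha>\frac12$.
\end{assumption}

A \emph{problem} consists of a separable Hilbert space $W$, losses satisfying these assumptions, and a deterministic point $w_1$. It is \emph{convex quadratic} if every $V_z$ is a convex quadratic function. The condition $\alpha>\frac12$ is needed for the rate $t^{-1/2}$ even with independent samples. In \cite{RS,SY} one has $\gamma=1/\eta$, and each $V_z$ is a $\kappa$-strongly convex quadratic.

In the proofs we replace $w$ by $(w-w^\star)/(\gamma\sigma)$ and divide the gradients by $\sigma$. With
\[
g_t=t^{-\theta},\qquad \Gamma_{s,t}=\sum_{i=s}^tg_i,\qquad L=\max(1,\gamma\eta),
\]
the recursion becomes
\begin{equation}\label{norm}
w_{t+1}=w_t-g_t\big(\xi_t+H(w_t,z_t)\big).
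\end{equation}
Here $\xi_t$ is a mean-zero function of $z_t$ with $\|\xi_t\|\le1$, and $H(\cdot,z)$ is $L$-Lipschitz with $H(0,z)=0$. The $\rho$-mean $\bar H$ of $H$ satisfies $\langle\bar H(w),w\rangle\ge\alpha\|w\|^2$, and $\alpha\le L$. We write $\tilde H=H-\bar H$.

We compare \eqref{norm} with the recursion $y_1=0$, $y_{t+1}=(1-g_t)y_t-g_t\xi_t$. Its solution is
\begin{equation}\label{weights}
y_{t+1}=-\sum_{k\ge0}b_k\xi_{t-k},\qquad b_k=g_{t-k}\prod_{j=t-k+1}^t(1-g_j)\quad(0\le k<t),
\end{equation}
with $b_k=0$ for $k\ge t$. Clearly $\|y_t\|\le1$. The next two propositions control $y_t$ and the difference $w_t-y_t$.

\begin{proposition}\label{additive}
For all $t\ge1$, $\E\|y_{t+1}\|\le16R(t^\theta)$.
\end{proposition}
\begin{proof}
Fix $l\ge1$, and let $K=K(l)$ and $m=\lceil K\rceil\le2K$. Then $\beta_m\le S(K)/K$ and $S(m)\le2S(K)$. By \eqref{tv} and Lemma~\ref{lag},
\[
\E\Big\|\sum_{k<l}\xi_{t-k}\Big\|\le2l\beta_m+\sqrt{16\,lS(m)}\le(2+\sqrt{32})K\le8K(l).
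\]
Let $n=t^\theta$ and $c_l=b_{l-1}-b_l$. Then $y_{t+1}=-\sum_lc_l\sum_{k<l}\xi_{t-k}$. By Lemma~\ref{wts}, $c_l\ge0$, $\sum c_l=1/n$ and $\sum lc_l=1$. By \eqref{scale}, $K(l)\le(1+l/n)K(n)$. Hence $\E\|y_{t+1}\|\le8\sum_lc_lK(l)\le16K(n)/n$.
\end{proof}

Put $x_t=w_t-y_t$. Then
\begin{equation}\label{xrec}
x_{t+1}=x_t-g_tH(x_t,z_t)+g_te_t,\qquad\|e_t\|\le2L\|y_t\| .
\end{equation}
Averages of $H(\cdot,z_t)$ need not converge uniformly over directions. We therefore follow only the direction of $x_t$, and add a coordinate that makes this direction move slowly. For $X=(x,u)\in W\oplus\mathbb R$, $X\ne0$, let $\Psi(X,z)=\langle x,\tilde H(x,z)\rangle/\|X\|^2$. This function has $\rho$-mean zero and $|\Psi|\le2L$. Define
\[
X_t=(x_t,\sqrt{g_t}),\qquad N_t=\|X_t\|,\qquad\chi_t=\tfrac12L^2g_t-\Psi(X_t,z_t).
\]

\begin{proposition}\label{stable}
Suppose $\beta_k\to0$, and let $\varepsilon>0$ and $\delta\in(0,1)$. There is $M<\infty$, depending only on $\varepsilon,\delta,\theta,L$ and $(\beta_k)$, such that for each $t$, with probability at least $1-\delta$,
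\begin{equation}\label{stab}
\sum_{i=s}^tg_i\chi_i\le M+\varepsilon\Gamma_{s,t}\qquad\text{for all }1\le s\le t .
\end{equation}
\end{proposition}
\begin{proof}
We have $\sqrt{g_i}\le N_i$ and $0\le\sqrt{g_i}-\sqrt{g_{i+1}}\le g_i$. So \eqref{xrec} gives $\|X_{i+1}-X_i\|\le4L\sqrt{g_i}N_i$. If $F$ is $\ell$-Lipschitz and $F(0)=0$, then
\[
\Big\|\frac{F(X)}{\|X\|}-\frac{F(X')}{\|X'\|}\Big\|\le2\ell\,\frac{\|X-X'\|}{\|X\|}.
\]
Applying this to both factors of $\Psi$ yields $|\Psi(X_{i+1},z)-\Psi(X_i,z)|\le32L^2\sqrt{g_i}$ for all $z$. For a lag $m\ge1$ and $i>m$, put
\[
\Delta_i=\E[\Psi(X_{i-m},z_i)\mid\F_{i-m}]-\Psi(X_{i-m},z_i).
\]
Write $D_i=d_m(z_{i-m})$. By telescoping and \eqref{tv},
\begin{equation}\label{chi}
\chi_i\le4LD_i+\Delta_i+33L^2m\sqrt{g_{i-m}}\qquad(i>m).
\end{equation}

Let $\lambda=\varepsilon/(36L)$, and fix $m$ with $\beta_m\le\lambda\delta/4$. The sequence $(D_i)$ is stationary and nonnegative, with mean $\beta_m$. Apply the maximal ergodic inequality forwards from time $1$ and backwards from time $t$. With probability at least $1-\delta/2$,
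\[
\sum_{i=1}^lD_i\le\lambda l\quad\text{and}\quad\sum_{i=t-l+1}^tD_i\le\lambda l\qquad\text{for all }l\ge1 .
\]
If $s>t/2$, the second bound gives $\sum_{i=s}^tg_iD_i\le\lambda g_s(t-s+1)\le2\lambda\Gamma_{s,t}$. If $s\le t/2$, the first bound and summation by parts give
\[
\sum_{i=s}^tg_iD_i\le\sum_{i=1}^tg_{\max(i,s)}D_i\le\lambda(sg_s+\Gamma_{s,t})\le3\lambda\Gamma_{s,t}.
\]
In both cases $4L\sum_{i=s}^tg_iD_i\le\varepsilon\Gamma_{s,t}/3$.

Along each residue class modulo $m$, the $\Delta_i$ are martingale differences bounded by $4L$. H\"older's inequality over the classes and Hoeffding's lemma give, for $s>m$ and real $u$,
\[
\E\exp\Big(u\sum_{i=s}^tg_i\Delta_i\Big)\le\exp\big(8L^2mu^2g_s\Gamma_{s,t}\big).
\]
Since $(1+v)^2\ge4v$, Chernoff's bound yields
\[
\Prob\Big(\sum_{i=s}^tg_i\Delta_i>1+\frac\varepsilon3\Gamma_{s,t}\Big)\le\exp\Big(-\frac{\varepsilon s^\theta}{24L^2m}\Big).
\]
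Choose $s_0>m$ so that these bounds sum to at most $\delta/2$ over $s\ge s_0$, and so that $33L^2m\sqrt{g_{s_0-m}}\le\varepsilon/3$. For $i<s_0$ use $\chi_i\le3L^2$. This proves \eqref{stab} with $M=1+3L^2s_0$.
\end{proof}

\begin{theorem}\label{direct}
Let the chain be $\beta$-mixing, at any speed, and let Assumptions~\ref{A1} and~\ref{A2} hold. Fix $\delta\in(0,1)$ and $a\in(0,\alpha)$, with $a>\frac12$ if $\theta=1$. Then for each $t\ge1$, with probability at least $1-\delta$,
\[
\|w_{t+1}-w^\star\|\le C\Big(e^{-a\Gamma_{1,t}}\|w_1-w^\star\|+\gamma\sigma R(t^\theta)\Big),
\]
where $C$ depends only on $\theta,\alpha,a,\gamma\eta,\delta$ and $(\beta_k)$. In particular, $\|w_t-w^\star\|=O_\Prob(R(t^\theta))$.
\end{theorem}
\begin{proof}
Write $\psi_t=\Psi(X_t,z_t)$. Since $\|x_t\|^2=N_t^2-g_t$, we have
\[
\langle x_t,H(x_t,z_t)\rangle\ge(\alpha+\psi_t)N_t^2-\alpha g_t .
\]
Consequently
\[
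\|x_t-g_tH(x_t,z_t)\|^2+g_{t+1}\le N_t^2\big(1-2g_t(\alpha-\chi_t)\big)+2\alpha g_t^2 .
\]
Use $\sqrt v\le(v+N_t^2)/(2N_t)$, the bound $N_t\ge\sqrt{g_t}$, and \eqref{xrec}. We obtain
\[
N_{t+1}\le e^{-g_t(\alpha-\chi_t)}N_t+Lg_t\big(\sqrt{g_t}+2\|y_t\|\big).
\]
Apply Proposition~\ref{stable} with $\varepsilon=\alpha-a$ and failure probability $\delta/2$. On the event \eqref{stab}, iteration gives
\begin{equation}\label{Xi}
N_{t+1}\le e^M\Xi_t,\qquad\Xi_t=e^{-a\Gamma_{1,t}}N_1+L\sum_{s=1}^tg_se^{-a\Gamma_{s+1,t}}\big(\sqrt{g_s}+2\|y_s\|\big).
\end{equation}
By Proposition~\ref{additive} and \eqref{scale}, for $s\le t$,
\[
\sqrt{g_s}+2\E\|y_s\|\le CR(s^\theta)\le C(t/s)^{\theta/2}R(t^\theta).
\]
By Lemma~\ref{sum}, the sum in \eqref{Xi} therefore has expectation at most $CR(t^\theta)$. The term $s=1$ in that lemma shows that $e^{-a\Gamma_{1,t}}\le Ct^{-\theta/2}\le CR(t^\theta)$. Finally, $N_1\le\|w_1\|+1$ and $\|w_{t+1}\|\le N_{t+1}+\|y_{t+1}\|$. Markov's inequality at level $\delta/2$ and a return to the original units complete the proof.
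\end{proof}

\begin{remark}
The argument in \cite{RS} replaces products of random operators by scalar upper bounds inside inner products. That step is not valid in general, and we use no result of \cite{RS}. Under the assumptions made there, \eqref{xrec} gives directly
\[
\|x_{t+1}\|\le(1-\alpha g_t)\|x_t\|+2g_t\|y_t\| .
\]
For $\theta=1$, $\alpha<\frac12$ and $\sum\beta_k<\infty$, Proposition~\ref{additive} then yields $\E\|w_t-w^\star\|=O(t^{-\alpha})$, which is the i.i.d.\ rate of \cite{SY}. So the slowdown to $t^{-\alpha/2}$ reported in \cite{RS} does not occur.
\end{remark}

\section{A matching lower bound for every $\beta$-mixing chain}\label{lower}
In this section $\beta_k\to0$ and $n=t^\theta$. Constants $c,C>0$ may depend on the chain but not on $t$. For a bounded $f:Z\to\mathbb R$ with $\rho(f)=0$, consider
\begin{equation}\label{scalar}
V_z(w)=\frac1{2\gamma}\big(w-f(z)\big)^2,\qquad w\in\mathbb R .
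\end{equation}
Then $w^\star=0$, $\alpha=1$ and $w_{t+1}=\sum_kb_kf(z_{t-k})$, with the weights \eqref{weights}. The idea is that slow mixing forces long excursions from a small set, and the frequency of visits to that set detects them.

By Lemma~\ref{quoted}(b), there are $m\ge1$, a probability measure $\nu$ and a function $q:Z\to[0,1]$ with $p:=\rho(q)>0$, $\nu(q)>0$ and
\begin{equation}\label{minor}
P^l(z,\cdot)\ge q(z)\nu(\cdot)\qquad(m\le l\le2m).
\end{equation}
Let $Q=P^m$, $Q_0=Q-q\otimes\nu$ and $\hat z_j=z_{jm}$. Splitting \cite[Chapter~4]{Num} adjoins variables $I_j\in\{0,1\}$ to $(\hat z_j)$. Given $(\hat z_i)_{i\le j}$ and $(I_i)_{i<j}$, we have $I_j=1$ with probability $q(\hat z_j)$. In that case $\hat z_{j+1}$ has law $\nu$, independently of this past.

Thus $(I_j)$ is the indicator sequence of a stationary renewal process. Its gap $\tau$ satisfies $\Prob(\tau>k)=\nu Q_0^k\one$ and $\E\tau=1/p$. The first renewal $T_0\ge0$ satisfies $\Prob(T_0=k)=p\,\Prob(\tau>k)$. With $G=\sum_{k\ge0}Q_0^k$, decomposing at the next and at the last renewal gives
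\begin{equation}\label{kac}
Gq\le1,\qquad\rho=p\,\nu G .
\end{equation}
Let $S_\tau(x)=\E[\tau\min(\tau,x)]$, and define $K_\tau$ by $K_\tau(n)^2=nS_\tau(K_\tau(n))$. As in Section~\ref{prelim}, $K_\tau$ satisfies \eqref{scale}. Also $K_\tau(1)\ge1$.

\begin{proposition}\label{compare}
We have $S(x)\le CS_\tau(x)$ for $x\ge1$, and $K(n)\le CK_\tau(n)$ for $n\ge1$.
\end{proposition}
\begin{proof}
Let $u_k=\Prob(I_k=1\mid I_0=1)$ for $k\ge0$, and $u_{-1}=0$. The renewal equation gives, for $|\zeta|<1$,
\[
\sum_{k\ge0}(u_k-u_{k-1})\zeta^k=\frac{1-\zeta}{1-\E\zeta^\tau}=\Big(\sum_{k\ge0}\Prob(\tau>k)\zeta^k\Big)^{-1}.
\]
The last series converges absolutely on the closed unit disc. It has no zero there, because $\Prob(\tau=1)=\nu(q)>0$. By Wiener's lemma, $\sum_k|u_k-u_{k-1}|<\infty$. Since $\nu Q^k=\sum_{j\le k}u_{k-j}\,\nu Q_0^j$, it follows that
\[
\Lambda:=\sum_{k\ge0}\|\nu Q^{k+1}-\nu Q^k\|\le\frac1p\sum_{k\ge0}|u_k-u_{k-1}|<\infty .
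\]
The skeleton restarts from $\nu$ at time $T=T_0+1$. Hence
\[
\|Q^k(z,\cdot)-\nu Q^k\|\le\E\big[\one_{T>k}+\one_{T\le k}\|\nu Q^{k-T}-\nu Q^k\|\ \big|\ \hat z_0=z\big].
\]
The sum over $0\le k<J$ of the variable inside the expectation is at most $\min\{J,(1+\Lambda)T\}$. The $\rho$-average of the left side also bounds $\|\rho-\nu Q^k\|$. Therefore
\[
\sum_{k<J}\beta_{km}\le2(1+\Lambda)\E\min(T,J)=2(1+\Lambda)p\,\E\sum_{j=1}^\tau\min(j,J)\le CS_\tau(J).
\]
For $J=\lceil x\rceil$ we have $S(x)\le m\sum_{k<J}\beta_{km}$ and $S_\tau(J)\le2S_\tau(x)$. This proves the first claim. It gives $K(n)^2\le CnS_\tau(K(n))$ with $C\ge1$, so $K(n)\le K_\tau(Cn)\le CK_\tau(n)$.
\end{proof}

\begin{proposition}\label{renewal}
Suppose $\E\tau^2=\infty$, and let $U=\sum_{j\ge0}b_{jm}(I_j-p)$. Then for all large $t$,
\[
\Prob\big(U\ge cK_\tau(n)/n\big)\ge c .
\]
\end{proposition}
\begin{proof}
Put $D_l=\sum_{j=0}^{l-1}(I_j-p)$ and $c_l=b_{(l-1)m}-b_{lm}\ge0$, so that $U=\sum_{l\ge1}c_lD_l$. By Lemma~\ref{wts},
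\begin{equation}\label{cl}
\sum_lc_l=\frac1n,\qquad\sum_llc_l\le1,\qquad\sum_{l<x}c_l\le\frac{2mx}{n^2}\quad(x>0).
\end{equation}
Let $\tau_1,\tau_2,\dots$ be the gaps after $T_0$, and $\Sigma_j=\tau_1+\dots+\tau_j$. We bound the positive part $U_+$ from above in $L^2$ and from below in $L^1$.

\emph{Step 1.} If there are $J\ge1$ renewals in $[0,l)$, then $\Sigma_{J-1}\le l$. Hence
\[
D_l\le1+\max_{0\le j\le l}(j-p\Sigma_j).
\]
Let $k=K_\tau(l)$ and $\tau_i'=\min(\tau_i,k)$. For $j\le l$,
\[
j/p-\Sigma_j\le l\,\E(\tau-k)_++\sum_{i\le j}(\E\tau_i'-\tau_i').
\]
Here $l\,\E(\tau-k)_+\le lS_\tau(k)/k=k$ and $l\,\E(\tau_1')^2\le lS_\tau(k)=k^2$. Doob's inequality gives
\begin{equation}\label{Dplus}
\|(D_l)_+\|_{L^2}\le4K_\tau(l).
\end{equation}
By \eqref{cl} and $K_\tau(l)\le(1+l/n)K_\tau(n)$, we get $\|U_+\|_{L^2}\le8K_\tau(n)/n$.

\emph{Step 2.} For large $j$ we have $\E|\Sigma_j-j/p|\ge cK_\tau(j)$. This is a form of Klass's estimate \cite{Klass}, and we include a proof. Let $v=\E(\sum_{i\le j}\tau_i^2)^{1/2}$. By symmetry and Jensen's inequality,
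\[
v=j\,\E\frac{\tau_1^2}{(\sum_{i\le j}\tau_i^2)^{1/2}}\ge j\,\E\frac{\tau^2}{\tau+v}\ge\frac{jS_\tau(v)}{2v}.
\]
Thus $v\ge K_\tau(j/2)\ge K_\tau(j)/2$. The Marcinkiewicz--Zygmund inequality gives $\E|\Sigma_j-j/p|\ge c(v-\sqrt j/p)$. The claim follows, since $\E\tau^2=\infty$ implies $K_\tau(j)/\sqrt j\to\infty$.

\emph{Step 3.} Let $j=\lfloor\varepsilon n\rfloor$ with $\varepsilon\in(0,1)$, and let $F=\{T_0=0,\ \Sigma_j<j/p\}$. By Wald's identity, an interval of $h$ integers that starts at a renewal contains at least $ph$ renewals on average. Conditioning at the renewal $T_0+\Sigma_j$, we obtain for every $l\ge j/p$
\[
\E[D_l\one_F]\ge\E[(j-p\Sigma_j)\one_F]=\frac{p^2}2\,\E|\Sigma_j-j/p|\ge c_1K_\tau(j),
\]
where $c_1>0$ does not depend on $\varepsilon$. For $l<j/p$, the identity $\E D_l=0$ and \eqref{Dplus} give
\[
\E[D_l\one_F]\ge-\E(D_l)_+\ge-4K_\tau(j)/p .
\]
Combining these bounds with \eqref{cl},
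\[
\E U_+\ge\E[U\one_F]\ge\frac{K_\tau(j)}n\Big(c_1-\frac{2m\varepsilon}p\Big(c_1+\frac4p\Big)\Big).
\]
Fix $\varepsilon$ so that the bracket is at least $c_1/2$. As $K_\tau(j)\ge(j/n)K_\tau(n)$, we conclude that $\E U_+\ge cK_\tau(n)/n$ for large $t$. Step~1 and the Paley--Zygmund inequality finish the proof.
\end{proof}

\begin{theorem}\label{inverse}
For every $\beta$-mixing chain there are a bounded function $f$ with $\rho(f)=0$ and a constant $c>0$ with the following property. For each $\theta\in(0,1]$, the iterates for the loss \eqref{scalar} satisfy, for all large $t$,
\[
\Prob\big(|w_{t+1}-w^\star|\ge cR(t^\theta)\big)\ge c .
\]
\end{theorem}
\begin{proof}
We use two consequences of Lemma~\ref{wts}, valid for both weight sequences $(b_k)$ and $(b_{jm})$. A weighted sum of bounded martingale differences is $O(n^{-1/2})$ in $L^2$. A weighted sum of the increments of a bounded sequence is $O(1/n)$, by summation by parts.

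\emph{Case 1: $\sum\beta_k<\infty$.} Here $R(n)\le Cn^{-1/2}$. There is an indicator function $h$ with $\E(h(z_1)-Ph(z_0))^2>0$. Otherwise $P$, and hence every $P^k$, would map indicators to indicators almost everywhere. This would contradict $\beta_k\to0$, since $\rho$ is not a point mass. For $f=h-Ph$,
\[
w_{t+1}=\sum_kb_k\big(h(z_{t-k+1})-Ph(z_{t-k})\big)+O(1/n).
\]
The martingale on the right has variance $c\sum b_k^2\ge c/(16n)$. By Burkholder's inequality its fourth moment is at most $C(\sum b_k^2)^2$. The Paley--Zygmund inequality gives the claim.

\emph{Case 2: $\sum\beta_k=\infty$.} By Proposition~\ref{compare}, $\E\tau^2=\infty$. Take $f=q-p$. We first show that for $0\le l<m$,
\begin{equation}\label{cob}
P^lf-f=h_l-Qh_l\qquad\text{with }h_l\text{ bounded}.
\end{equation}
For $\varphi\ge0$, \eqref{kac} gives $GQ\varphi\le G\varphi+\nu(\varphi)$. Hence $GQ^2q\le3$. By \eqref{minor}, $P^{2m-l}q\ge\nu(q)q$, and so $P^lq\le Q^2q/\nu(q)$. Thus $h_l=G(P^lq-q)$ is bounded. By \eqref{kac}, $\nu(h_l)=0$. Therefore $h_l-Qh_l=h_l-Q_0h_l=P^lq-q$, which is \eqref{cob}.

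By stationarity, $w_{t+1}$ has the law of $\sum_kb_kf(z_{-k})$. Let $\approx$ denote equality up to $O(n^{-1/2})$ in $L^2$. Then
\begin{align*}
\sum_{k\ge0}b_kf(z_{-k})&\approx\sum_{j\ge0}b_{jm}\sum_{l=0}^{m-1}f(z_{-jm+l})\approx\sum_{j\ge0}b_{jm}\sum_{l=0}^{m-1}P^lf(\hat z_{-j})\\
&\approx m\sum_{j\ge0}b_{jm}f(\hat z_{-j})\approx m\sum_{j\ge0}b_{jm}(I_{-j}-p).
\end{align*}
The first step uses that the weights decrease from $1/n$ to $0$. The second and fourth steps discard bounded martingale differences. The third uses \eqref{cob}, and discards martingale differences and increments as in Case~1.

A stationary renewal process has the same law as its time reversal, so the last expression has the law of $mU$. Since $n^{-1/2}=o(K_\tau(n)/n)$, Propositions~\ref{renewal} and~\ref{compare} give the claim.
\end{proof}

\section{Chains that are not $\beta$-mixing}\label{nonmix}
Without mixing, the first sample predicts a set of small measure that the chain will not leave for a very long time. We give each such set its own coordinate. Write $\bar w_t=\frac1t\sum_{s=1}^tw_s$.

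\begin{proposition}\label{trap}
Suppose $\beta_k\not\to0$, and let $\ell\in\mathbb N$ and $\zeta\in(0,1)$. There are a finite measurable partition $(B_j)$ of $Z$ and sets $C_j$ with $\rho(C_j)\le\zeta$ such that, with probability at least $1-2\zeta$, some $j$ satisfies $z_1\in B_j$ and $z_1,\dots,z_\ell\in C_j$.
\end{proposition}
\begin{proof}
By Lemma~\ref{quoted}(a), $\beta_k=1$ for all $k$. So there is a $\rho\otimes\rho$-null set $E$ such that almost surely $(z_1,z_t)\in E$ for all $t\ge2$. If $\rho$ had an atom $x$, Poincar\'e recurrence would force $(x,x)\in E$, which is impossible. Hence the diagonal is also null, and we add it to $E$.

Approximate $E$ to within $\zeta^2$, in the finite measure $\rho\otimes\rho+\sum_{t=1}^{\ell}\operatorname{Law}(z_1,z_t)$, by a finite union of rectangles. Write this union as $E'=\bigcup_jB_j\times C_j$ with $(B_j)$ a partition. Then $\sum_j\rho(B_j)\rho(C_j)\le\zeta^2$. Also, with probability at least $1-\zeta^2$, $(z_1,z_t)\in E'$ for all $1\le t\le\ell$. The sets $B_j$ with $\rho(C_j)>\zeta$ have total measure at most $\zeta$. For those $j$, replace $C_j$ by the empty set.
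\end{proof}

\begin{theorem}\label{fail}
Suppose the chain is not $\beta$-mixing, and let $r_t\to0$ be positive. There are two families of quadratic losses on $\ell^2$, with $\eta=1$, $\kappa=\frac78$, $\sigma=2$ and $w_1=w^\star=0$, with the following properties. For any positive step sizes $(\gamma_t)$, almost surely for all large $t$:
\begin{enumerate}[\rm(a)]
\item for the first family, whose Hessians are orthogonal projections, $\|w_t\|\ge\gamma_1r_t$ and $\|\bar w_t\|\ge\gamma_1r_t/2$;
\item for the second family, $\|w_t\|\ge\gamma_1r_t\prod_{k=2}^{t-1}(1+\gamma_k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose integers $1\le\ell_1<\ell_2<\cdots$ with $r_t\le2^{-i-1}$ for $t>\ell_i$. Apply Proposition~\ref{trap} with $\ell=\ell_i$ and $\zeta=2^{-i-3}$ to get sets $B_{ij},C_{ij}$. Define
\[
f_{ij}=\one_{B_{ij}}-\frac{\rho(B_{ij})}{1-\rho(C_{ij})}\one_{Z\setminus C_{ij}} .
\]
Then $\rho(f_{ij})=0$ and $\sum_jf_{ij}^2\le5$. On $C_{ij}$ we have $f_{ij}=\one_{B_{ij}}$. For $\lambda\in\{1,2\}$, which indexes the two families, put
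\[
V_z(w)=\sum_{i,j}\Big(\tfrac12\big(1-\lambda\one_{C_{ij}}(z)\big)w_{ij}^2-2^{-i}f_{ij}(z)w_{ij}\Big).
\]
The Hessian is diagonal with entries in $\{1,1-\lambda\}$, and its mean has entries at least $\frac78$. The gradient at $0$ has mean zero and squared norm at most $\frac53$. This verifies the stated constants.

By the Borel--Cantelli lemma, almost surely for all large $i$ there is $j$ with $z_1\in B_{ij}$ and $z_1,\dots,z_{\ell_i}\in C_{ij}$. The coordinate $v_t=(w_t)_{ij}$ then satisfies
\[
v_2=\gamma_12^{-i},\qquad v_{t+1}\ge\big(1+(\lambda-1)\gamma_t\big)v_t\quad(2\le t\le\ell_i).
\]
For $\ell_{i-1}<t\le\ell_i$ we have $2^{-i}\ge r_t$, and all three bounds follow.
\end{proof}

\begin{remark}
Infinite dimension is essential here. Consider the product chain of Section~\ref{examples} and a quadratic problem in $\mathbb R^d$ with normalized Hessians $A(z)$. Because of the spectral gap, Proposition~\ref{additive} holds with the bound $Ct^{-\theta/2}$. In \eqref{chi}, the function $4Ld_m$ may be replaced by $\|P^mA-\rho(A)\|$, whose mean tends to zero since $d<\infty$. The proof of Theorem~\ref{direct} then gives the rate $t^{-\theta/2}$. For the same chain, Theorem~\ref{fail} excludes every rate in $\ell^2$.
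\end{remark}

\section{Exact learning rates}\label{rates}
We can now state the main result.

\begin{theorem}\label{main}
Let $(z_t)$ be any strictly stationary, ergodic, aperiodic and nonconstant Markov chain on a standard Borel space. Fix $\gamma>0$, $\theta\in(0,1]$ and a positive sequence $r_t\to0$. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item $\|w_t-w^\star\|=O_\Prob(r_t)$ for every problem.
\item $\|w_t-w^\star\|=O_\Prob(r_t)$ for every convex quadratic problem.
\item $R(t^\theta)=O(r_t)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By rescaling the losses we may take $\gamma=1$. Condition (iii) forces $R(n)\to0$, so the chain is $\beta$-mixing and Theorem~\ref{direct} gives (i). Clearly (i) implies (ii). Assume (ii). Theorem~\ref{fail}(a), applied to the sequence $\sqrt{r_t}$, shows that the chain must be $\beta$-mixing. Theorem~\ref{inverse} then gives $R((t+1)^\theta)\le R(t^\theta)=O(r_{t+1})$.
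\end{proof}

\begin{corollary}
For a chain as in Theorem~\ref{main}, each statement on the left holds for every problem if and only if the condition on its right holds:
\[
\begin{array}{lll}
w_t\to w^\star\text{ in probability}&\quad&\beta_t\to0,\\[4pt]
\|w_t-w^\star\|=O_\Prob\big(t^{-\theta k/(1+k)}\big)&&\beta_t=O(t^{-k})\quad(0<k<1),\\[4pt]
\|w_t-w^\star\|=O_\Prob\big(t^{-\theta/2}(\log t)^{1/2}\big)&&\sum_{j\le t}\beta_j=O(\log t),\\[4pt]
\|w_t-w^\star\|=O_\Prob\big(t^{-\theta/2}\big)&&\sum_j\beta_j<\infty .
\end{array}
\]
\end{corollary}
\begin{proof}
In the first line, sufficiency is Theorem~\ref{direct}. For necessity take $\gamma=1$ and apply Theorem~\ref{fail}(b) with $r_t=\prod_{j=2}^{t-1}(1+g_j)^{-1/2}$. This gives $\|w_t\|\to\infty$ almost surely.

For the other lines use Theorem~\ref{main}. By \eqref{scale}, each bound on $R(n)$ along $n=t^\theta$ extends to all large real $n$. Substituting $n=x^2/S(x)$ shows that $K(n)=O(n^{1/(1+k)})$ is equivalent to $S(x)=O(x^{1-k})$. Since $(\beta_t)$ is monotone, this is equivalent to $\beta_t=O(t^{-k})$. The last two lines follow from $nR(n)^2=S(K(n))$ and $\sqrt n\le K(n)\le n$.
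\end{proof}

\begin{remark}
The loss \eqref{scalar} satisfies the stronger assumptions of \cite{RS,SY}. So for every $\beta$-mixing chain and $\theta<1$, $R(t^\theta)$ is also the exact rate on their class of losses. Among the lower bounds, only Theorem~\ref{fail} uses sample losses that are not strongly convex.
\end{remark}

\section{Asymptotic normality of the averaged iterates}\label{avg}
Call a problem \emph{regular} if $\|\nabla V(w)-A(w-w^\star)\|\le C\|w-w^\star\|^2$ for all $w$, with a bounded self-adjoint operator $A$. Then $A\ge\kappa I$. Every quadratic problem is regular.

\begin{theorem}\label{clt}
Let the chain be as in Theorem~\ref{main}, and let $\theta\in(\frac12,1)$. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item $\sum_k\beta_k<\infty$.
\item For every regular problem, $\sqrt T(\bar w_T-w^\star)$ converges in law to a centred Gaussian element of $W$.
\item For every convex quadratic problem, $\|\bar w_T-w^\star\|=O_\Prob(T^{-1/2})$.
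\end{enumerate}
In that case the limiting covariance is $A^{-1}\Sigma A^{-1}$, where
\[
\Sigma=\sum_{k\in\mathbb Z}\E\big[\nabla V_{z_0}(w^\star)\otimes\nabla V_{z_k}(w^\star)\big].
\]
\end{theorem}
\begin{proof}
Assume (i), and use the normalization \eqref{norm}.

\emph{Step 1: bounds along the whole trajectory.} Let $F$ be bounded with mean zero. By \eqref{tv}, $\E\|\sum u_iF(z_i)\|^2\le C\sum u_i^2$ for all finite real sequences $(u_i)$. In particular $\E\|y_t\|^2\le Cg_t$. The dyadic argument of Rademacher and Menshov gives
\[
\E\max_{2^j\le t<2^{j+1}}\Big\|\sum_{i=2^j}^tg_iF(z_i)\Big\|^2\le C(j+1)^22^{j(1-2\theta)} .
\]
The square roots of these bounds are summable, so $\sum g_iF(z_i)$ converges almost surely. Kronecker's lemma, with the weights $\prod_{k=2}^t(1-g_k)^{-1}$, now shows that $y_t\to0$ almost surely.

In \eqref{chi} choose $m$ with $4L\beta_m\le\alpha/4$. The series $\sum g_i(d_m(z_{i-m})-\beta_m)$ converges almost surely by the above. So does $\sum g_i\Delta_i$, which is a sum of $m$ martingales bounded in $L^2$. Hence \eqref{stab} holds with $\varepsilon=\alpha/2$ for all $s\le t$ simultaneously, with a finite random $M\ge0$.

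Thus \eqref{Xi} holds for all $t$, with $a=\alpha/2$. Toeplitz's lemma gives $\Xi_t\to0$ almost surely, and Lemma~\ref{sum} gives $\E\Xi_t^2\le Cg_t$. Since $\|w_{t+1}\|\le e^M\Xi_t+\|y_{t+1}\|$, we get $w_t\to0$ almost surely and $\sum_{t\le T}\|w_t\|^2=O_\Prob(T^{1-\theta})$. We also see that
\begin{equation}\label{abel}
\sum_{t=1}^Tt^\theta(w_t-w_{t+1})=\sum_{t=1}^T\big(t^\theta-(t-1)^\theta\big)w_t-T^\theta w_{T+1}
\end{equation}
is $O_\Prob(T^{\theta/2})$.

\emph{Step 2: the multiplicative noise.} Fix $\varepsilon\in(0,1)$. In this step $C$ does not depend on $\varepsilon$. Let $v_t=\varepsilon w_t/\max(\varepsilon,\|w_t\|)$. Then $\|v_t\|\le\varepsilon$ and
\[
\|v_{t+1}-v_t\|\le\frac{2\varepsilon\|w_{t+1}-w_t\|}{\max(\varepsilon,\|w_t\|)}\le4Lg_t .
\]
Put $\zeta_t=\tilde H(v_t,z_t)$, so that $\|\zeta_t\|\le2L\varepsilon$, and now let $m=\lceil\sqrt T\rceil$. For $0\le k\le m<t$,
\[
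\zeta_t=\tilde H(v_{t-k},z_t)+\sum_{j=0}^{k-1}\big(\tilde H(v_{t-j},z_t)-\tilde H(v_{t-j-1},z_t)\big).
\]
Condition the $j$th summand first on $\F_{t-j}$ and apply \eqref{tv}. Since $\sum\beta_j<\infty$, this gives
\[
\E\big\|\E[\zeta_t\mid\F_{t-k}]\big\|\le C(\varepsilon\beta_k+g_{t-m}).
\]
Bound the first $m$ terms of $\sum_{t\le T}\zeta_t$ trivially and apply Lemma~\ref{lag} to the rest. Using $\beta_m\le C/m$, we find
\begin{align*}
\E\Big\|\sum_{t\le T}\zeta_t\Big\|&\le C\Big(\varepsilon m+\varepsilon T\beta_m+T^{1-\theta}+\sqrt{\varepsilon^2T+mT^{1-\theta}}\Big)\\
&\le C\varepsilon\sqrt T+o(\sqrt T).
\end{align*}
Almost surely $v_t=w_t$ for all large $t$, and $\varepsilon$ is arbitrary. Hence $\sum_{t\le T}\tilde H(w_t,z_t)=o_\Prob(\sqrt T)$.

\emph{Step 3.} By \eqref{norm}, $t^\theta(w_t-w_{t+1})=\xi_t+\tilde H(w_t,z_t)+\bar H(w_t)$. Sum over $t\le T$, and use regularity and the two previous steps. In the original units,
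\[
\sqrt T\,A(\bar w_T-w^\star)=-\frac1{\sqrt T}\sum_{t=1}^T\nabla V_{z_t}(w^\star)+o_\Prob(1).
\]
Lemma~\ref{quoted}(c) gives (ii), with the stated covariance. Clearly (ii) implies (iii).

\emph{Step 4: necessity.} Assume (iii). By Theorem~\ref{fail}(a) with $r_t=t^{-1/4}$, the chain is $\beta$-mixing. Take $f$ from Theorem~\ref{inverse}. The case $\theta=1$ of that theorem says that, for large $T$,
\[
\Prob\Big(\Big|\sum_{t\le T}f(z_t)\Big|\ge cK(T)\Big)\ge c .
\]
Now run the algorithm with the given $\theta<1$ on the loss \eqref{scalar}, from $w_1=0$. Then $T\bar w_T-\sum_{t\le T}f(z_t)$ equals \eqref{abel}. By Proposition~\ref{additive} and \eqref{scale}, $\E|w_t|\le C(T/t)^{\theta/2}R(T^\theta)$ for $t\le T+1$. So the $L^1$ norm of \eqref{abel} is at most
\[
CK(T^\theta)\le CT^{(\theta-1)/2}K(T)=o(K(T)).
\]
Thus (iii) forces $K(T)=O(\sqrt T)$. This means that $S$ is bounded, which is (i).
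\end{proof}

\section{Conclusion}
For gradient descent in Hilbert spaces along a stationary, ergodic and aperiodic Markov chain, $\beta$-mixing is necessary as well as sufficient. The coefficients of the individual chain determine the exact rate $R(t^\theta)$ in probability. Their summability marks the exact boundary for both the i.i.d.\ rate and the Polyak--Ruppert theorem.

Our lower bounds concern the algorithm \eqref{sgd} and its averages, not arbitrary estimators, and our constants depend on the chain. Two questions remain. First, the divergent example in Theorem~\ref{fail}(b) has nonconvex sample losses. We have not characterized the chains for which every convex quadratic problem converges when no rate is required. Second, it would be useful to find the analogue of \eqref{R} when the gradient noise at $w^\star$ is unbounded.

\appendix
\section{Auxiliary estimates and established results}\label{app}

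\begin{lemma}\label{wts}
Let $n=t^\theta$. The weights \eqref{weights} are nonincreasing, with $b_0=1/n$, $\sum_kb_k=1$ and $b_k\ge(1-2k/n)/n$. Consequently $1/(16n)\le\sum_kb_k^2\le1/n$.
\end{lemma}
\begin{proof}
For $i=t-k\ge2$ we have $b_{k+1}/b_k=(i^\theta-1)/(i-1)^\theta\le1$. The sum of the weights telescopes to $1-\prod_{j\le t}(1-g_j)=1$. The lower bound on $b_k$ is trivial for $k>n/2$. For $k\le n/2$, every $g_j$ in the product is at most $2/n$, and $g_{t-k}\ge1/n$. Finally, $b_k\ge1/(2n)$ for $0\le k\le n/4$.
\end{proof}

\begin{lemma}\label{sum}
Let $a>0$, with $a>\frac12$ if $\theta=1$. Then $v_t=\sum_{s=1}^tg_se^{-a\Gamma_{s+1,t}}(t/s)^{\theta/2}$ is bounded.
\end{lemma}
\begin{proof}
For some $c>0$ and all large $t$,
\[
v_t=e^{-ag_t}\Big(\frac t{t-1}\Big)^{\theta/2}v_{t-1}+g_t\le(1-cg_t)v_{t-1}+g_t\le\max(v_{t-1},1/c).\qedhere
\]
\end{proof}

\begin{lemma}\label{lag}
Let $m\ge1$, and let $i$ range over a finite interval of integers. Suppose $\zeta_i$ is $\F_i$-measurable, $\|\zeta_i\|\le B$, and $\E\|\E[\zeta_i\mid\F_{i-k}]\|\le\mu_{i,k}$ for $0\le k\le m$. Then
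\[
\E\Big\|\sum_i\zeta_i\Big\|\le\sum_i\mu_{i,m}+\Big(8B\sum_i\sum_{k=0}^{m-1}\mu_{i,k}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\zeta_i'=\zeta_i-\E[\zeta_i\mid\F_{i-m}]$, so that $\|\zeta_i'\|\le2B$. The variable $\E[\zeta_i'\mid\F_{i-k}]$ vanishes for $k\ge m$, and has $L^1$ norm at most $2\mu_{i,k}$ for $k<m$. So $\E\langle\zeta'_{i-k},\zeta'_i\rangle$ is zero in the first case and at most $4B\mu_{i,k}$ in the second. Expanding $\E\|\sum_i\zeta_i'\|^2$ gives the result.
\end{proof}

\begin{lemma}\label{quoted}
Let $(z_t)$ be a strictly stationary, ergodic and aperiodic Markov chain on a standard Borel space.
\begin{enumerate}[\rm(a)]
\item Either $\beta_k\to0$, or $\beta_k=1$ for all $k$ \textup{(Berbee \cite{Ber}; see also \cite[Section~3]{Bra})}.
\item Suppose $\beta_k\to0$. After restriction to an absorbing set of full measure, there are a set $B$ and a probability measure $\nu$, with $\rho(B)>0$ and $\nu(B)>0$, such that for every large $l$ and some $\delta_l>0$,
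\[
P^l(z,\cdot)\ge\delta_l\one_B(z)\nu(\cdot)\qquad\text{for all }z
\]
\textup{(\cite[Chapter~2]{Num}, \cite[Sections~5.2 and~5.4]{MT})}.
\item Suppose $\sum\beta_k<\infty$, and let $F:Z\to W$ be bounded and measurable with mean zero. Then $T^{-1/2}\sum_{t\le T}F(z_t)$ converges in law to a centred Gaussian element with covariance $\sum_{k\in\mathbb Z}\E[F(z_0)\otimes F(z_k)]$ \textup{(a special case of \cite{MPU})}.
\end{enumerate}
\end{lemma}

The results cited in (b) require irreducibility and aperiodicity. Both hold on an absorbing set of full measure, because $\beta_k\to0$ implies that $d_k(z)$ decreases to $0$ for $\rho$-almost every $z$.

\begin{thebibliography}{99}

\bibitem{Ber} H.~C.~P. Berbee, \emph{Random Walks with Stationary Increments and Renewal Theory}, Mathematical Centre Tracts 112, Amsterdam, 1979.

\bibitem{BCDKM} V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis and S. Meyn, The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning, \emph{Ann. Appl. Probab.} 35 (2025).

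\bibitem{Bra} R.~C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, \emph{Probab. Surv.} 2 (2005), 107--144.

\bibitem{Chen} X. Chen, Limit theorems for functionals of ergodic Markov chains with general state space, \emph{Mem. Amer. Math. Soc.} 139 (1999), no.~664.

\bibitem{Cog} R. Cogburn, The central limit theorem for Markov processes, \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol.~II, 1972, 485--512.

\bibitem{DAJJ} J.~C. Duchi, A. Agarwal, M. Johansson and M.~I. Jordan, Ergodic mirror descent, \emph{SIAM J. Optim.} 22 (2012), 1549--1578.

\bibitem{Even} M. Even, Stochastic gradient descent under Markovian sampling schemes, \emph{ICML}, 2023; arXiv:2302.14428.

\bibitem{FJL} G. Fort, A. Juditsky and J. Liang, Stochastic mirror descent under dependent observations, arXiv:2610.41251, 2026.

\bibitem{Gy} L. Gy\"orfi, Stochastic approximation from ergodic sample for linear regression, \emph{Z. Wahrsch. Verw. Gebiete} 54 (1980), 47--55.

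\bibitem{Klass} M.~J. Klass, Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions, \emph{Ann. Probab.} 8 (1980), 350--367.

\bibitem{MPU} F. Merlev\`ede, M. Peligrad and S. Utev, Sharp conditions for the CLT of linear processes in a Hilbert space, \emph{J. Theoret. Probab.} 10 (1997), 681--693.

\bibitem{MT} S. Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.

\bibitem{Nag} D. Nagaraj, X. Wu, G. Bresler, P. Jain and P. Netrapalli, Least squares regression with Markovian data: fundamental limits and algorithms, \emph{NeurIPS}, 2020.

\bibitem{Num} E. Nummelin, \emph{General Irreducible Markov Chains and Non-Negative Operators}, Cambridge University Press, 1984.

\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky, Acceleration of stochastic approximation by averaging, \emph{SIAM J. Control Optim.} 30 (1992), 838--855.

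\bibitem{RS} P. Roy and S. Saminger-Platz, Gradient descent algorithm in Hilbert spaces under stationary Markov chains with $\phi$- and $\beta$-mixing, arXiv:2502.03551, 2025.

\bibitem{SCA} D. Sarkar, A. Chakrabartty and V. Aggarwal, High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence, arXiv:2606.26316, 2026.

\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, Stochastic convex optimization, \emph{COLT}, 2009.

\bibitem{SY} S. Smale and Y. Yao, Online learning algorithms, \emph{Found. Comput. Math.} 6 (2006), 145--170.

\bibitem{WZ} H. Walk and L. Zsid\'o, Convergence of the Robbins--Monro method for linear problems in a Banach space, \emph{J. Math. Anal. Appl.} 139 (1989), 152--177.

\end{thebibliography}
\end{document}
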